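# ON THE GRADIENT PROJECTION DYNAMICAL SYSTEM IN BANACH SPACES: A SHORT PROOF AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Alber and Yao on the gradient projection dynamical system in a uniformly convex and uniformly smooth Banach space, for a convex functional with a bounded initial level set and a gradient that is bounded on bounded sets. One comparison of distances gives boundedness of the trajectory, convergence of the values with their rate estimate (after a necessary correction of one misprinted constant), optimality of weak accumulation points, and weak convergence when the minimizer is unique. It also gives faster rates in $l^p$ and $L^p$ for $1<p<\infty$, $p\ne2$. The only remaining assertion of the theorem is weak convergence whenever the duality mapping is sequentially weakly continuous. We show that it holds in Hilbert spaces but is false in general, even in dimension three.

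*Key words and phrases:* Banach spaces, Convex minimization, Metric projection, Dynamical systems, Convergence rate, Nonconvergent trajectory.

## 1. Introduction and Preliminaries

Throughout, $B$ is a real Banach space of dimension at least two which is uniformly convex and uniformly smooth, and hence reflexive. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the norms of $B$ and $B^*$, and $\langle\cdot,\cdot\rangle$ for their pairing. The normalized duality mapping $J:B\to B^*$ is determined by $\langle Jx,x\rangle=\|Jx\|_*^2=\|x\|^2$. It is homogeneous, and its inverse is the duality mapping $J^*$ of $B^*$.

The moduli of convexity and smoothness are

$$\delta_B(\varepsilon)=\inf\Big\{1-\tfrac12\|x+y\| : \|x\|=\|y\|=1,\ \|x-y\|=\varepsilon\Big\},$$

$$\rho_B(\tau)=\sup\Big\{\tfrac12(\|x+y\|+\|x-y\|)-1 : \|x\|=1,\ \|y\|=\tau\Big\},$$

where we set $\delta_B(\varepsilon)=1$ for $\varepsilon>2$. Both are continuous and nondecreasing, and $0<\delta_B(\varepsilon)\le1$ for $\varepsilon>0$. The function $\rho_B$ is convex, and $h_B(\tau)=\rho_B(\tau)/\tau$ is nondecreasing, is at most $1$, and tends to $h_B(0)=0$ as $\tau\to0$.

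The rate estimate to be proved is stated in terms of Figiel's constant [7]. This is an absolute constant $L\ge1$ such that

$$\rho_B(C\tau)\le LC^2\rho_B(\tau),\qquad C\ge1,\ \tau\ge0. \tag{1.1}$$

We shall use three elementary inequalities. The first is

$$r^2\rho_B(v/r)\le\max\{R,L\}\,\rho_B(v),\qquad 0<r\le R,\ v\ge0. \tag{1.2}$$

It follows from (1.1) if $r\le1$, and from the convexity of $\rho_B$ if $r\ge1$.

Second, for $g,w\in B$ with $r=\|g\|>0$,

$$0\le r\|g+w\|-r^2-\langle Jg,w\rangle\le2r^2\rho_B(\|w\|/r). \tag{1.3}$$

The left inequality says that $\langle Jg,g+w\rangle\le r\|g+w\|$. For the right one, add the middle expressions for $w$ and $-w$. Both are nonnegative, and their sum is at most the right-hand side by the definition of $\rho_B$.

Third,

$$\delta_B(\tau)\le\rho_B(\tau),\qquad\tau\ge0. \tag{1.4}$$

To see this we may assume that $\tau>0$ and $\rho_B(\tau)<1$. Fix a unit vector $x$. The odd function $y\mapsto\|x+y\|-\|x-y\|$ has a zero $y$ on the connected sphere $\|y\|=\tau$. The number $a=\|x\pm y\|$ satisfies $1\le a\le1+\rho_B(\tau)<2$, and the unit vectors $(x\pm y)/a$ give $\delta_B(\tau)\le\delta_B(2\tau/a)\le1-1/a\le\rho_B(\tau)$.

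This paper concerns the minimization of a convex functional $f$ on a closed convex set $G\subseteq B$ by the dynamical system

$$x'(t)+x(t)=P_G\big(x(t)-\alpha(t)J^*\nabla f(x(t))\big),\quad t\ge t_0,\qquad x(t_0)=x_0\in G. \tag{1.5}$$

Here $P_Gy$ is the point of $G$ nearest to $y$, and $0<\alpha_1\le\alpha(t)\le\alpha_2$. Antipin [3] studied such systems in Euclidean spaces, and Bolte [4] in Hilbert spaces. The Banach space case is the subject of Theorem 2.2 of Alber and Yao [1], the main result of that paper. Their proof bounds the decrease of $f$ in terms of the speed $\|x'(t)\|$, and then bounds the speed from below in terms of the error in $f$. It relies on the variational characterization of $P_G$ and on quantitative theorems about the uniform monotonicity and uniform continuity of $J$. We know of no other proof in this generality.

In Section 2 we dispense with these three tools and with both estimates involving the speed. We simply compare the nearest point in (1.5) with a point on the segment from $x(t)$ to a minimizer. Comparison along this segment is a familiar device for discrete methods: see Frank and Wolfe [8], Nesterov [10] and, for general norms, Richtárik and Qian [12]. The use of (1.3) together with a best approximation property is standard in greedy approximation [13, Chapter 6]. Our observation is that these two devices suffice for (1.5), and that they improve the rates of [1].

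The theorem of [1] cannot be proved exactly as printed, for two reasons. One constant in its estimate is misprinted (Remark 2.2). More seriously, its last assertion claims weak convergence of $x(t)$ if either the minimizer is unique or $J$ is sequentially weakly continuous, and the second alternative is false. We give a counterexample in Section 3. All the other assertions are proved in Theorem 2.1 under the original hypotheses.

## 2. Convergence of the Gradient Dynamical System

Let $G\subseteq B$ be closed and convex, and let $f$ be convex and differentiable on $G$, so that

$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle,\qquad x,z\in G. \tag{2.1}$$

As in [1], we suppose that the set $\mathcal N$ of minimizers of $f$ on $G$ is nonempty and that (1.5) has a solution on $[t_0,\infty)$. It is enough that $x(t)$ be locally absolutely continuous and satisfy the equation almost everywhere. Fix $x^*\in\mathcal N$ and put $f^*=f(x^*)$.

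Given positive numbers $R$ and $C^*$, define

$$\zeta(v)=\frac{R}{\alpha_1}\,v+\frac{8C^*}{\alpha_1}\max\{R,16L^2\}\,h_B(v),\qquad
\phi(s)=\delta_B\Big(\frac{\zeta^{-1}(s)}{2R}\Big),\qquad c=\frac{R^2}{2L\alpha_2},$$

and let $\Phi$ be an antiderivative of $1/\phi$ on $(0,\infty)$. By (1.4) we have $0<\phi(s)\le\zeta^{-1}(s)/(2R)\le\alpha_1s/(2R^2)$. Hence $\Phi$ is an increasing bijection of $(0,\infty)$ onto $\mathbb R$.

**Theorem 2.1.** *Suppose that*

(1) *the level set $M=\{x\in G: f(x)\le f(x_0)\}$ is bounded;*

(2) *$\nabla f$ is bounded on bounded sets.*

*Then every solution of* (1.5) *has the following properties:*

(i) *$x(t)$ stays in $M$, and so is bounded;*

(ii) *$f(x(t))\to f^*$ as $t\to\infty$. Moreover, if $\alpha_2\|\nabla f(x(t))\|_*\le R$ and $\|x(t)-x^*\|\le C^*$ for all $t$, then*

$$f(x(t))-f^*\le\Phi^{-1}\big[\Phi(f(x_0)-f^*)-c(t-t_0)\big], \tag{2.2}$$

*where the right-hand side means $0$ if $f(x_0)=f^*$;*

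(iii) *$x(t)$ has a weak accumulation point as $t\to\infty$;*

(iv) *every such point lies in $\mathcal N$;*

(v) *if $\mathcal N=\{x^*\}$, then $x(t)$ converges weakly to $x^*$.*

*Proof.* By (1.5), $x+x'\in G$. Therefore

$$x(t)=e^{t_0-t}x_0+\int_{t_0}^te^{s-t}\big(x(s)+x'(s)\big)\,ds$$

is an average of points of $G$, and lies in $G$. By (2) and (2.1), $f$ is Lipschitz on bounded subsets of $G$. Thus $E(t)=f(x(t))-f^*$ is locally absolutely continuous, and $E'=\langle\nabla f(x),x'\rangle$ almost everywhere.

Put $g=\alpha J^*\nabla f(x)$ and $r=\|g\|$, so that $Jg=\alpha\nabla f(x)$. Since $x+x'$ is the point of $G$ nearest to $x-g$, we have $\|g+x'\|\le\|g+w\|$ whenever $x+w\in G$. For such $w$, the two halves of (1.3) give

$$\alpha E'\le r\|g+x'\|-r^2\le r\|g+w\|-r^2\le\alpha\langle\nabla f(x),w\rangle+2r^2\rho_B(\|w\|/r). \tag{2.3}$$

If $r=0$, this holds with the last term read as $0$.

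The choice $w=0$ gives $E'\le0$. This proves (i), and shows that constants $R$ and $C^*$ as in (ii) exist.

Now take $w=(v/C^*)(x^*-x)$ with $0\le v\le C^*$. Then $\|w\|\le v$ and $r\le R$, so (2.1) and (1.2) turn (2.3) into

$$E'\le-\frac{v}{C^*}\,E+K\rho_B(v)\quad\text{for all }v\in[0,C^*],\qquad K=\frac{2\max\{R,L\}}{\alpha_1}. \tag{2.4}$$

We may choose $v=\zeta^{-1}(E)$, because $Rv/\alpha_1\le E\le RC^*/\alpha_2$ by the definition of $\zeta$ and (2.1). The same definition gives $E\ge2KC^*h_B(v)$. Hence, by (2.4), (1.2) and (1.4),

$$E'\le-K\rho_B(v)\le-\frac{R^2}{\alpha_1}\rho_B\Big(\frac vR\Big)\le-c\,\delta_B\Big(\frac v{2R}\Big)=-c\,\phi(E).$$

So $(\Phi(E))'\le-c$ as long as $E>0$, and if $E$ reaches $0$ it stays there. Integration gives (2.2), whose right-hand side tends to $0$. This proves (ii).

Assertion (iii) follows from (i) and reflexivity. For every $\varepsilon>0$, the set $\{x\in G:f(x)\le f^*+\varepsilon\}$ is closed and convex, hence weakly closed, and it contains $x(t)$ for large $t$. This proves (iv). If $\mathcal N=\{x^*\}$, it follows that every sequence $x(t_n)$ with $t_n\to\infty$ has a subsequence converging weakly to $x^*$, which proves (v). ∎

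**Remark 2.2.** Estimate (2.2) is estimate (2.14) of [1]. There $C_0$, $C_1$ and $C_3$ are bounds for $\|x(t)\|$, $\|\nabla f(x(t))\|_*$ and $\|P_Gy(t)\|$, where $y=x-g$, and

$$C_2=C_0+\alpha_2C_1,\qquad R=C_2+C_3,\qquad C^*=C_0+\|x^*\|.$$

These values are admissible in (ii). The coefficient of $v$ in $\zeta$ arises in [1] as a bound for $\|y-P_Gy\|/\alpha_1$. Item (c) of the proof there supplies $(C_2+C_3)/\alpha_1=R/\alpha_1$, which is our coefficient, but it is printed as $(C_0+C_3)/\alpha_1$.

The correction is necessary. In the Euclidean plane take $f(x)=x_1$, $G=[0,\varepsilon]\times\{0\}$, $x_0=(\varepsilon,0)$ and $\alpha\equiv1$, with $0<\varepsilon\le1$. Then $E(t)=\varepsilon e^{t_0-t}$, and we may take $C_0=C_3=C^*=\varepsilon$ and $C_1=1$. With the printed coefficient, $\zeta(v)=\varepsilon(2v+128L^2h_B(v))$, so $v_0=\zeta^{-1}(\varepsilon)>0$ is independent of $\varepsilon$. Comparing derivatives in (2.2) at $t_0$ would give $\varepsilon\ge c\phi(\varepsilon)\ge\delta_B(v_0/6)/(2L)$, which fails for small $\varepsilon$.

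**Remark 2.3.** Inequalities (1.1), (1.2) and (1.4) serve only to obtain the particular form of (2.2). The qualitative assertions need just (1.3). Indeed, the cases $r\le\sqrt v$ and $r>\sqrt v$ show that

$$r^2\rho_B(v/r)\le v\,\omega(v),\qquad\omega(v)=\max\{\sqrt v,\,Rh_B(\sqrt v)\}.$$

For fixed $v\in(0,C^*]$, (2.3) then gives the linear inequality $E'\le-vE/C^*+2v\omega(v)/\alpha_1$. Thus $\limsup E\le2C^*\omega(v)/\alpha_1$, and this bound tends to $0$ with $v$.

Another choice of $v$ in (2.4) gives an explicit rate which does not involve $\delta_B$.

**Theorem 2.4.** *Under the conditions of Theorem* 2.1*, with $C^*$ and $K$ as above and $T=t-t_0+2$,*

$$f(x(t))-f^*\le\frac{4(f(x_0)-f^*)}{T^2}+2KLC^*h_B\Big(\frac{2C^*}{T}\Big).$$

*Proof.* Taking $v=2C^*/T$ in (2.4), we get $(T^2E)'\le KT^2\rho_B(2C^*/T)$. By (1.1),

$$T^2E(t)-4E(t_0)\le K\int_2^Ts^2\rho_B(2C^*/s)\,ds\le KLT^3\rho_B(2C^*/T).$$

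Division by $T^2$ completes the proof. ∎

In $l^p$ and $L^p$ one has $\rho_B(\tau)\le\tau^p/p$ for $1<p\le2$ and $\rho_B(\tau)\le(p-1)\tau^2$ for $2\le p<\infty$. These classical bounds are recalled in [1, (2.20), (2.21)]. They lead to the following rates for $f(x(t))-f^*$.

| | [1, (2.23), (2.26)] | Theorem 2.4 |
|---|---|---|
| $1<p\le2$ | $O(t^{-(p-1)/(3-p)})$ | $O(t^{-(p-1)})$ |
| $2\le p<\infty$ | $O(t^{-1/(p-1)})$ | $O(t^{-1})$ |

In a Hilbert space the trajectory converges weakly even if the minimizer is not unique, as stated in [1, Theorem 2.3]. That statement is derived in [1] from the assertion refuted below, so we include a proof. It is the usual Lyapunov argument (cf. [3, 4]), followed by the argument of Opial [11].

**Theorem 2.5.** *If $B$ is a Hilbert space and the conditions of Theorem* 2.1 *hold, then $x(t)$ converges weakly to a point of $\mathcal N$.*

*Proof.* Let $z\in\mathcal N$. Since $x+x'$ is the projection of $x-g$, we have $\langle g+x',z-x-x'\rangle\ge0$. Using $\langle g,z-x\rangle\le0$ and $E'\le0$, we obtain

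$$\langle x',x-z\rangle\le\langle g,z-x\rangle-\alpha E'-\|x'\|^2\le-\alpha_2E'.$$

Thus $\frac12\|x(t)-z\|^2+\alpha_2E(t)$ is nonincreasing, and so $\|x(t)-z\|$ has a limit. If $z_1,z_2$ are weak accumulation points, they lie in $\mathcal N$, and consequently $\langle x(t),z_1-z_2\rangle$ has a limit. This limit equals both $\langle z_1,z_1-z_2\rangle$ and $\langle z_2,z_1-z_2\rangle$. Hence $z_1=z_2$. ∎

## 3. A Nonconvergent Dynamical System in Dimension Three

To deduce weak convergence from the sequential weak continuity of $J$, the proof in [1] takes two weak accumulation points $\tilde x,\hat x$ and evaluates $\lim_{t\to\infty}\langle Jx(t),\tilde x-\hat x\rangle$ along two sequences. The existence of this limit is not established there. We show that the gap cannot be filled.

Nonconvergent examples for several discrete methods of convex minimization were constructed by Bolte and Pauwels [6] and by Bolte, Combettes and Pauwels [5]. Gradient trajectories of nonconvex functions can oscillate along a sine-type curve; see, for instance, [2]. In our example the functional is a convex quadratic, and the oscillation comes from the norm. On a face of $G$, system (1.5) becomes a continuous form of the dual space preconditioning of [9], and we choose the norm so that the preconditioner pushes the trajectory alternately to either side.

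**Theorem 3.1.** *There are a uniformly convex and uniformly smooth norm on $\mathbb R^3$ and a box $G=[-m,m]^2\times[0,1]$ such that, for*

$$f(x)=\tfrac12x_1^2+x_3,\qquad\alpha(t)\equiv1,$$

*conditions* (1) *and* (2) *hold and $J$ is sequentially weakly continuous, but* (1.5) *has a smooth solution with no weak limit as $t\to\infty$.*

*Proof.* (a) *The norm.* Let

$$A(p)=p^2+\tfrac14\,p|p|\cos\ln|p|,\qquad A(0)=0.$$

This function is $C^1$, and it is convex because for $p\ne0$

$$A''(p)=2+\tfrac14\operatorname{sign}(p)\,\big(\cos\ln|p|-3\sin\ln|p|\big)\ge1.$$

With $u_+=\max\{u,0\}$, put

$$F(p,q,r)=(A(p)+q)_+^2+(A(-p)-q)_+^2+p^4+q^2+r^2.$$

Then $F$ is even, $C^1$, coercive and strictly convex, and $F(0)=0$. So $\{F\le1\}$ is the unit ball of a smooth, strictly convex norm $\|\cdot\|_*$. Let $B$ be $\mathbb R^3$ with the dual norm $\|\cdot\|$. It is strictly convex and smooth, and by compactness uniformly so. In particular $J$ is continuous, which in finite dimensions is the same as weakly continuous.

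If $F(\xi)=1$, then $\nabla F(\xi)$ is an outer normal to the unit ball of $B^*$ at $\xi$. Therefore

$$J^*\xi=\frac{\nabla F(\xi)}{\langle\xi,\nabla F(\xi)\rangle}. \tag{3.1}$$

For $e=(0,0,1)$ this gives $J^*e=e$, so $\|e\|=\|e\|_*=1$. If $u,z\in G$, $z_3=0$ and $\lambda\ge0$, then $\|u-z+\lambda e\|\ge u_3+\lambda\ge\|\lambda e\|$. Thus, for any $m$,

$$P_G(z-\lambda e)=z\qquad(z\in G,\ z_3=0,\ \lambda\ge0). \tag{3.2}$$

(b) *The curve.* Let $0<s\le\frac12$ and $\theta=\ln s$. Since $A(\pm s)=s^2(1\pm\frac14\cos\theta)>0$, we have

$$a(s):=F(s,0,0)=s^4\big(3+\tfrac18\cos^2\theta\big)<1,\qquad\nabla F(s,0,r)=\big(a'(s),b(s),2r\big),$$

where

$$a'(s)=s^3\big(12+\tfrac12\cos^2\theta-\tfrac14\cos\theta\sin\theta\big)>0,\qquad b(s)=s^2\cos\theta.$$

Define

$$r(s)=\sqrt{1-a(s)},\qquad X(s)=\frac{s}{r(s)},\qquad Y(s)=\int_{1/2}^sX'(u)\frac{b(u)}{a'(u)}\,du.$$

Then $X'=1/r+sa'/(2r^3)$ is positive and equals $1+O(s^4)$. Also

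$$\frac{b(s)}{a'(s)}=\frac{k(\ln s)}{s},\qquad k(\theta)=\frac{\cos\theta}{12+\frac12\cos^2\theta-\frac14\cos\theta\sin\theta}.$$

Since $k(\theta+\pi)=-k(\theta)$, any antiderivative $Q$ of $k$ is periodic, and it is not constant. The derivative of $Y(s)-Q(\ln s)$ is $O(s^3)$, so this difference has a finite limit as $s\to0$. Hence $Y$ is bounded and has no limit as $s\to0$.

At the point $(X(s),Y(s),0)$ the gradient of $f$ is $(s,0,r(s))/r(s)$, and $F(s,0,r(s))=1$. By (3.1),

$$J^*\nabla f(X,Y,0)=\mu\,(a',b,2r),\qquad\mu=\frac1{r\,(sa'+2r^2)}. \tag{3.3}$$

The function $\mu(s)$ is positive and bounded on $(0,\frac12]$.

(c) *The trajectory.* Let $s(t)$ solve

$$\frac{ds}{dt}=-\frac{\mu(s)a'(s)}{X'(s)},\qquad s(t_0)=\tfrac12.$$

The right-hand side is smooth and negative on $(0,\frac12]$, and it is $O(s^3)$. So $s(t)$ exists and is positive for all $t\ge t_0$, and it decreases to $0$. Put $x(t)=(X(s(t)),Y(s(t)),0)$. Then

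$$x'(t)=-\mu\,(a',b,0).$$

Both $x(t)$ and $x(t)+x'(t)$ are bounded and have third coordinate $0$. Choose $m$ so large that both always lie in $G$. By (3.3) and (3.2),

$$P_G\big(x-J^*\nabla f(x)\big)=P_G\big(x+x'-2\mu r\,e\big)=x+x'.$$

Thus $x(t)$ solves (1.5). Conditions (1) and (2) hold because $G$ is bounded and $\nabla f$ is affine. Finally, the coordinate $x_2(t)=Y(s(t))$ has no limit as $t\to\infty$. ∎

**Remark 3.2.** The same example disproves the statement in [1, Remark 3.3] that, under conditions (1) and (2), the trajectories of (1.5) converge in finite-dimensional spaces $B$.
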